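# Second-Order Sufficient Conditions with Matrix Multipliers for Nonsmooth Constrained Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the support function test for strict local minima of order two in finite-dimensional problems with $p$ objectives, by adding $p\times p$ matrices to the multiplier. The support functions remain quadratic. For an arbitrary objective and feasible set, the new test yields a strict local minimum of order $2k$, where $k\le p$ is determined by the Jordan blocks of the matrices. This order is sharp, and a theorem of D. H. Chuong is contained in the case of zero matrices.

The test also has a converse. Suppose that the ordering cone and the feasible set are definable in an o-minimal structure, and that the objective is definable or sufficiently smooth. Then, after almost every linear perturbation, the test characterizes weak local minimality at every feasible point. For $p\ge3$, no test that implies order two has this property. For bounded definable data and almost every perturbation, we also characterize all global weak minima with a single constant. Lagrangian forms are given for explicit constraints.

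Key words: Strict local minimum, support function, matrix multiplier, second-order conditions, vector optimization.

Mathematics Subject Classification: 90C29, 90C46, 49J52.

## 1. Introduction

A second-order sufficient condition certifies a minimum by placing a quadratic function below a scalarization of the objective. Such a condition is the more useful the fewer minima it overlooks.

Support functions were used for this purpose by Hestenes [11] in scalar problems and by Jiménez and Novo [14, 15] in vector problems. Chuong [4, Theorems 4.3 and 5.1] combined them with the second-order approximations of [1, 16]. He proved that a point is a strict local minimum of order two if each critical direction admits a support whose approximation is positive in that direction. Other sufficient conditions for order two are found in [9, 12, 16] and, for scalar problems with general closed constraint sets, in [3]. Characterizations by Hadamard derivatives are studied in [10, 13].

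For one objective, little is lost by aiming at order two. Drusvyatskiy, Ioffe and Lewis [7, Corollary 4.3] showed that, after a generic linear perturbation, a lower semicontinuous semialgebraic function grows quadratically at all of its local minima. With three or more objectives, minima of higher order can survive all small linear perturbations (Example 4.9), and every condition for order two overlooks them. Wan [22] treated generic smooth mappings by algebraic conditions on higher derivatives; see also [17].

The aim of this paper is to reach these minima with quadratic supports, also for nonsmooth data. We fix $p\times p$ matrices $Z_1,\dots,Z_n$ and a number $c>0$. We then ask that each feasible $x$ near $\bar x$ admit a normalized positive multiplier $\lambda$ with

$$\lambda\big(f(x)-f(\bar x)\big)\ \ge\ c\sum_{j=1}^n\big\|\lambda\big((x_j-\bar x_j)I-Z_j\big)\big\|^2 .$$

As in [4], it is enough to do this separately for each critical direction. The main results are the following.

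* For arbitrary data the condition implies strict minimality of order $2k\le 2p$ (Theorem 4.1). It holds with $Z_j=0$ at every strict local minimum of order two. In our setting it is therefore implied by each of the conditions for order two cited above.
* For definable constraints and cone, an objective composed of definable and sufficiently smooth mappings, and almost every linear perturbation, it is necessary and sufficient for weak local minimality. No feasible point is excepted (Theorem 4.4).
* For bounded definable data and almost every linear perturbation, it characterizes the global weak minima, with constants independent of the minimum (Theorem 4.6).

The case $Z_j=0$ is an elementary reformulation of quadratic growth. To our knowledge, the nonzero matrices and the two converses for vector problems are new. Like the support inequality in [4], our condition concerns a neighborhood of $\bar x$, and not only the derivatives at $\bar x$.

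Several ideas are borrowed. The dual form of the condition is a vector analogue of the duality between growth of a function and smoothness of its conjugate [2], and it is related to the conjugate maps of [21]. Mather's work on generic projections [18] is the source of the rank argument in Lemma 2.5, and of the passage from linear to polynomial perturbations in Theorem 4.3.

Section 2 collects notation and two lemmas. Section 3 introduces matrix supports and their dual form. Section 4 contains the main theorems and examples for set constraints, and Section 5 treats equality and inequality constraints.

## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^p$. These spaces, their duals and the matrix space $L(X,Y)$ carry Euclidean norms. Functionals are written as row vectors. Let $D\subset Y$ be a closed, convex, pointed cone with nonempty interior, and let $D^+$ be its positive polar cone. We write $y\le_D y'$ if $y'-y\in D$. For $M\subset X$ and $f:M\to Y$, consider the problem

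$$D-\min f(x)\quad\text{subject to}\quad x\in M .$$

For $A\in L(X,Y)$ we put $f_A(x):=f(x)+Ax$. "Almost every" refers to Lebesgue measure.

Fix $e\in\operatorname{int}D$ and set

$$\Lambda:=\{\lambda\in D^+:\lambda e=1\},\qquad \xi(y):=\max_{\lambda\in\Lambda}\lambda y=\min\{s\in\mathbb R: y\le_D se\}.$$

The set $\Lambda$ is convex and compact, and $\xi$ is the scalarizing function of [8]. It is Lipschitz and $D$-monotone, and $\xi(y+se)=\xi(y)+s$. Moreover, $\xi(y)<0$ if and only if $y\in-\operatorname{int}D$. The function $\max\{\xi,0\}$ lies between two positive multiples of $\operatorname{dist}(\cdot,-D)$. Hence the usual notions of minimality, including the strict minima of [4], take the following form.

**Definition 2.1.** *A point $\bar x\in M$ is a global weak minimum if $\xi(f(x)-f(\bar x))\ge0$ for all $x\in M$. It is a weak local minimum if this holds for all $x\in M$ near $\bar x$. It is a strict local minimum of order $m$, written $\bar x\in\operatorname{strl}(m,f,M)$, if for some $\alpha>0$*

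$$\xi(f(x)-f(\bar x))\ge\alpha\|x-\bar x\|^m\quad\text{for all }x\in M\text{ near }\bar x .$$

**Definition 2.2.** *A unit vector $v$ is a critical direction of $f$ on $M$ at $\bar x$ if there are $x^i\in M\setminus\{\bar x\}$ such that*

$$x^i\to\bar x,\qquad \frac{x^i-\bar x}{\|x^i-\bar x\|}\to v,\qquad \limsup_{i\to\infty}\frac{\xi(f(x^i)-f(\bar x))}{\|x^i-\bar x\|}\le0 .$$

If $f$ is differentiable at $\bar x$, these are the unit vectors $v$ of the contingent cone $T(M,\bar x)$ with $\nabla f(\bar x)v\in-D$, as in [4]. We use the directional neighborhoods

$$U_\delta(v):=\{\bar x+tw:\ 0<t<\delta,\ \|w\|=1,\ \|w-v\|<\delta\}.$$

**Definition 2.3** ([1])**.** *Let $F$ be differentiable at $\bar x$, and let $B_F(\bar x)$ be a set of bilinear mappings. The pair $(\nabla F(\bar x),B_F(\bar x))$ is a second-order approximation of $F$ at $\bar x$ if*

$$F(\bar x+u)-F(\bar x)\in\nabla F(\bar x)u+B_F(\bar x)(u,u)+o(\|u\|^2).$$

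The recession cone $B_\infty$ of a set $B$ consists of the limits of the sequences $t_iN_i$ with $t_i\downarrow0$ and $N_i\in B$.

**Remark 2.4.** "Definable" means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets and mappings are the basic example. We use the following standard facts [6].

(i) Sets described from definable sets by first-order formulas are definable. A definable family of nonempty sets has a definable selection.

(ii) For every finite $s$, a definable set has a finite cylindrical decomposition into cells that are $C^s$ submanifolds. A given definable function may be required to be $C^s$ on each cell. In particular, a definable set with empty interior is null and nowhere dense.

(iii) A definable function of one variable has one-sided limits in $[-\infty,\infty]$. The members of a definable family of subsets of $\mathbb R$ have a bounded number of components.

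We also use Sard's theorem [19]: the critical values of a $C^s$ mapping from a $d$-dimensional manifold to $\mathbb R^a$ form a null set if $s>\max\{d-a,0\}$. The next lemma follows from it by a device of Mather [18]. No transversality is assumed.

**Lemma 2.5.** *Let $b\ge1$. Let $\Theta:\mathbb R^a\times\mathbb R^b\to\mathbb R^m$ be of class $C^{b+1}$, and let $\Sigma\subset\mathbb R^m$ be a $C^{b+1}$ submanifold. For almost every $A\in\mathbb R^a$ and every $w$ with $\Theta(A,w)\in\Sigma$, there is a linear mapping $H:\mathbb R^a\to\mathbb R^b$ such that*

$$\operatorname{dist}\big(\Theta(A+E,w+HE),\Sigma\big)=O(\|E\|^2)\quad\text{as }E\to0 .$$

*Proof.* The case of an open set $\Sigma$ is trivial. Otherwise, cover $\Sigma$ by countably many open sets, in each of which it is the zero set of a $C^{b+1}$ submersion $\sigma$. It suffices to treat one of these sets.

Let $\theta_1,\dots,\theta_d$ be the components of $\theta:=\sigma\circ\Theta$. For $J\subset\{1,\dots,d\}$, let $N_J$ be the set of points at which the functions $\theta_i$, $i\in J$, vanish and have independent gradients. It is a $C^{b+1}$ manifold of dimension at most $a+b$. By Sard's theorem, almost every $A$ is a regular value of all the projections $N_J\to\mathbb R^a$.

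Take such an $A$, and let $\theta(A,w)=0$. Choose $J$ so that the gradients $\nabla\theta_i(A,w)$, $i\in J$, form a basis of the span of all $d$ gradients. Then $(A,w)\in N_J$, and the tangent space of $N_J$ at this point is $\ker\nabla\theta(A,w)$. This space projects onto $\mathbb R^a$, so it contains the graph of a linear mapping $H$. Therefore $\theta(A+E,w+HE)=O(\|E\|^2)$. Since $\sigma$ is a submersion, $\operatorname{dist}(\cdot,\Sigma)\le C\|\sigma(\cdot)\|$ near $\Theta(A,w)$. □

**Lemma 2.6.** *Let $O\subset\mathbb R^a$ be an open ball, and let $\psi:O\times(0,1)\to Y$ be bounded and definable. There are a ball $O'\subset O$ and $\eta'>0$ such that $\psi$ is $C^2$ on $O'\times(0,\eta')$, with bounded first and second derivatives in the first variable.*

*Proof.* Take a cylindrical decomposition as in Remark 2.4(ii). Over an open cell of $O$, the lowest cell of $O\times(0,1)$ has the form $0<\eta<\zeta(A)$ with $\zeta$ continuous. After shrinking, we may thus assume that $\psi$ is $C^2$ on $O\times(0,\eta_0)$.

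It suffices to prove that one partial derivative $\partial_l\psi$ of a bounded scalar definable $C^1$ function $\psi$ is bounded on a smaller product of this type. This step is then applied repeatedly, first to the components and then to their first derivatives.

The limit $\omega(A):=\lim_{\eta\downarrow0}|\partial_l\psi(A,\eta)|$ exists in $[0,\infty]$. Consider a segment in $O$ parallel to the $l$-th axis. On it, the set where $\partial_l\psi(\cdot,\eta)\ne0$ has a number of components bounded independently of $\eta$. Since $\psi$ is bounded, the integrals of $|\partial_l\psi(\cdot,\eta)|$ over the segment are bounded. By Fatou's lemma and Fubini's theorem, $\omega$ is finite almost everywhere.

Hence, for some large integer $N$, the definable set

$$\{A\in O:\ |\partial_l\psi(A,\eta)|\le N\ \text{ for all }0<\eta<1/N\}$$

has positive measure. It therefore contains a ball. □

## 3. Support functions

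We begin with the notion used in [4, 14, 15].

**Definition 3.1.** *Let $\lambda\in D^+$, and let $F:X\to\mathbb R$ be differentiable at $\bar x\in M$. The pair $(\lambda,F)$ is a weak local support for $f$ at $\bar x$ on $M$ if $F\le\lambda f$ on $M$ near $\bar x$, $F(\bar x)=\lambda f(\bar x)$ and $\nabla F(\bar x)=0$.*

For $f$ differentiable at $\bar x$, Theorem 4.3 of [4] gives $\bar x\in\operatorname{strl}(2,f,M)$ under the following hypothesis. Each critical direction $v$ admits a weak local support $(\lambda,F)$ with a second-order approximation such that

$$N(v,v)>0\quad\text{for all }N\in\operatorname{cl}B_F(\bar x)\cup\big(B_F(\bar x)_\infty\setminus\{0\}\big).\tag{3.1}$$

We enlarge the class of supports as follows.

**Definition 3.2.** *A matrix multiplier is a tuple $Z=(Z_1,\dots,Z_n)$ of elements of $L(Y,Y)$. Its index is the least integer $k\ge1$ such that no $Z_j$ has a Jordan block of size greater than $k$ for the eigenvalue $0$. Put*

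$$F_Z(x,\lambda):=\sum_{j=1}^n\big\|\lambda\big((x_j-\bar x_j)I-Z_j\big)\big\|^2 .$$

*For $c>0$, the pair $(Z,c)$ is a matrix support for $f$ at $\bar x$ on a set $\Omega\subset M$ if every $x\in\Omega$ admits $\lambda\in\Lambda$ with*

$$cF_Z(x,\lambda)\le\lambda\big(f(x)-f(\bar x)\big).\tag{3.2}$$

*The support is global if $\Omega=M$, and local if $\Omega=M\cap U$ for a neighborhood $U$ of $\bar x$. It is a support in the direction $v$ if $\Omega=M\cap U_\delta(v)$ for some $\delta>0$.*

The index never exceeds $p$. The zero multiplier has index one, and $F_0(x,\lambda)=\|\lambda\|^2\|x-\bar x\|^2$. Each function $F_Z(\cdot,\lambda)$ is quadratic, but the lower envelope of these functions can be flatter. The index controls how flat it can be.

**Lemma 3.3.** *If $Z$ has index at most $k$, there is $\kappa>0$ such that $F_Z(x,\lambda)\ge\kappa\|x-\bar x\|^{2k}$ for all $x$ near $\bar x$ and all $\lambda\in\Lambda$.*

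*Proof.* Let $m_j$ be the minimal polynomial of $Z_j$. Then $m_j(t)I=m_j(t)I-m_j(Z_j)=(tI-Z_j)Q_j(t)$ for a matrix polynomial $Q_j$. Multiply by $\lambda$ on the left and by $e$ on the right. Since $\lambda e=1$, we get

$$|m_j(t)|\le\|\lambda(tI-Z_j)\|\,\|Q_j(t)e\| .$$

The polynomial $m_j$ vanishes at $0$ to order at most $k$. Hence $\|\lambda(tI-Z_j)\|\ge\kappa_j|t|^k$ for small $t$, uniformly in $\lambda$, with $\kappa_j>0$. Put $t=x_j-\bar x_j$, square, and sum over $j$. □

**Proposition 3.4.** *Let $v$ be a unit vector. If $\nabla F(\bar x)=0$ and (3.1) holds, there are $\alpha,\delta>0$ such that*

$$F(x)-F(\bar x)\ge\alpha\|x-\bar x\|^2\quad\text{on }U_\delta(v).\tag{3.3}$$

*If, in addition, $(\lambda,F)$ is a weak local support, then $f$ has a matrix support in the direction $v$ with $Z=0$.*

*Proof.* If (3.3) fails for all $\alpha$ and $\delta$, there are $w_i\to v$ and $N_i\in B_F(\bar x)$ with $\limsup N_i(w_i,w_i)\le0$. If $(N_i)$ has a cluster point, that point violates (3.1). Otherwise, a cluster point of $(N_i/\|N_i\|)$ does.

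For a weak local support and small $\delta$, we obtain $\lambda(f(x)-f(\bar x))\ge\alpha\|x-\bar x\|^2$ on $M\cap U_\delta(v)$. If $\lambda=0$, this set is empty. If $\lambda\neq0$, then (3.2) holds with the constant multiplier $\lambda/(\lambda e)$ and a small $c$. □

Matrix supports have an equivalent description in which no growth or definiteness is assumed.

**Definition 3.5.** *A mapping $z$ from a neighborhood of $0$ in $L(X,Y)$ to $Y$ is a dual support for $f$ at $\bar x$ on $\Omega$ if*

*(i) $f(x)+E(x-\bar x)-z(E)\notin-\operatorname{int}D$ for all $x\in\Omega$ and all $E$ in this neighborhood;*

*(ii) $z(0)=f(\bar x)$;*

*(iii) $z$ is differentiable at $0$ and has a bounded second-order approximation there, that is, $z(E)=z(0)+\nabla z(0)E+O(\|E\|^2)$.*

Denote the columns of $E$ by $E_1,\dots,E_n$. We identify $Z$ with the linear mapping $Z[E]:=\sum_jZ_jE_j$. Every linear mapping from $L(X,Y)$ to $Y$ has this form, so $\nabla z(0)$ is a matrix multiplier.

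**Proposition 3.6.** *Let $\Omega$ be bounded. Then $(Z,c)$ is a matrix support on $\Omega$ for some $c>0$ if and only if there is a dual support on $\Omega$ with $\nabla z(0)=Z$.*

*More precisely, let $C,R,\rho>0$. Suppose that $F_Z\le R^2$ on $\Omega\times\Lambda$ and that*

$$\xi\big(f(x)-f(\bar x)+E(x-\bar x)-Z[E]\big)\ge-C\|E\|^2\qquad(x\in\Omega,\ \|E\|\le\rho).\tag{3.4}$$

*Then $(Z,1/(4C'))$ is a matrix support on $\Omega$, where $C':=\max\{C,R/(2\rho)\}$.*

*Proof.* The linear functional

$$E\mapsto\lambda\big(E(x-\bar x)-Z[E]\big)=\sum_j\lambda\big((x_j-\bar x_j)I-Z_j\big)E_j$$

has norm $F_Z(x,\lambda)^{1/2}$.

A dual support with derivative $Z$ satisfies (3.4) for some $C$ and $\rho$. Assume (3.4), fix $x\in\Omega$, and put

$$q(\lambda,E):=\lambda\big(f(x)-f(\bar x)+E(x-\bar x)-Z[E]\big)+C'\|E\|^2 .$$

This continuous function is affine in $\lambda$ and convex in $E$, and $\min_{\|E\|\le\rho}\max_{\lambda\in\Lambda}q\ge0$. Both variables range over convex compact sets. By the minimax theorem [20], some $\lambda\in\Lambda$ satisfies $q(\lambda,E)\ge0$ whenever $\|E\|\le\rho$.

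The unconstrained minimizer of $q(\lambda,\cdot)$ has norm $F_Z(x,\lambda)^{1/2}/(2C')\le\rho$. Evaluating there gives

$$\lambda(f(x)-f(\bar x))-F_Z(x,\lambda)/(4C')\ge0 .$$

Conversely, let $(Z,c)$ be a matrix support, and set $z(E):=f(\bar x)+Z[E]-\|E\|^2e/(4c)$. For $x$ and $\lambda$ as in (3.2),

$$\lambda\big(f(x)+E(x-\bar x)-z(E)\big)\ge cF_Z(x,\lambda)-F_Z(x,\lambda)^{1/2}\|E\|+\frac{\|E\|^2}{4c}\ge0 .$$

Thus $z$ is a dual support. □

## 4. Problem with set constraints

In the first three results, $f$ and $M$ are arbitrary. In particular, $f$ need not be continuous.

**Theorem 4.1.** *Let $\bar x\in M$ and $1\le k\le p$. Suppose that, in every critical direction, $f$ has a matrix support of index at most $k$ or, equivalently, a dual support whose derivative at $0$ has index at most $k$. Then*

$$\bar x\in\operatorname{strl}(2k,f,M).$$

*For $k=1$ the hypothesis is also necessary.*

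*Proof.* The two forms of the hypothesis agree by Proposition 3.6. If the conclusion fails, there are $x^i\in M\setminus\{\bar x\}$ with $x^i\to\bar x$ and

$$\xi(f(x^i)-f(\bar x))<\tfrac1i\|x^i-\bar x\|^{2k}.$$

Along a subsequence, $(x^i-\bar x)/\|x^i-\bar x\|$ converges to a vector $v$, which is a critical direction. Let $(Z,c)$ be the support in this direction. For large $i$ we have $x^i\in U_\delta(v)$. Then (3.2) and Lemma 3.3 give

$$\xi(f(x^i)-f(\bar x))\ge c\kappa\|x^i-\bar x\|^{2k},$$

a contradiction.

If $\bar x\in\operatorname{strl}(2,f,M)$ with constant $\alpha$, take $Z=0$ and $c=\alpha/\max_\Lambda\|\lambda\|^2$. For each $x$, choose $\lambda$ attaining the maximum that defines $\xi(f(x)-f(\bar x))$. This gives a local matrix support. □

By Proposition 3.4, Theorem 4.1 contains [4, Theorem 4.3]. It also shows that regularity of the perturbed optimal values is by itself sufficient for strict minimality.

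**Corollary 4.2.** *Let $U$ be a neighborhood of $\bar x$. Suppose that, for every small $E\in L(X,Y)$, the mapping $x\mapsto f(x)+E(x-\bar x)$ has a global weak minimum on $M\cap U$ with value $z(E)$. If $z(0)=f(\bar x)$ and $z$ is twice differentiable at $0$, or of class $C^{1,1}$ near $0$, then $\bar x\in\operatorname{strl}(2p,f,M)$.*

*Proof.* The mapping $z$ is a dual support, and the index of $\nabla z(0)$ is at most $p$. □

A support on a full neighborhood gives more. Quadratic growth is retained in all but $p-1$ dimensions, and the orders of all competing points obey one common bound.

**Theorem 4.3.** *Let $U$ be a bounded open neighborhood of $\bar x$, and let $f$ have a matrix support at $\bar x$ on $M\cap U$. Put $\varphi(x):=\xi(f(x)-f(\bar x))$.*

*(i) The polynomials $\phi$ that satisfy $\phi^2\le C\varphi$ on $M\cap U$ for some $C$ form an ideal $\mathcal I$ of codimension at most $p$ in $\mathbb R[x]$.*

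*(ii) There are $\alpha>0$ and an affine subspace $\Gamma\ni\bar x$ of dimension at most $p-1$ such that $\varphi\ge\alpha\operatorname{dist}(\cdot,\Gamma)^2$ on $M\cap U$.*

*(iii) Only finitely many points $x^1,\dots,x^s$ of $M\cap U$ satisfy $f(x^i)\le_Df(\bar x)$. There are positive integers $k_i$ with*

$$x^i\in\operatorname{strl}(2k_i,f,M),\qquad k_1+\dots+k_s\le p .$$

*Proof.* (i) For each $x\in M\cap U$, fix a multiplier $\lambda_x$ satisfying (3.2). In particular, $\varphi\ge0$ on $M\cap U$. Let $\mathcal N$ consist of the polynomial mappings $P:X\to Y$ such that $|\lambda_xP(x)|^2\le C\varphi(x)$ on $M\cap U$ for some $C$. This is a vector space. Since $U$ is bounded, it is closed under multiplication by polynomials.

By (3.2), $\mathcal N$ contains $x\mapsto(x_j-\bar x_j)b-Z_jb$ for every $b\in Y$ and every $j$. Consequently,

$$(x_j-\bar x_j)\phi(x)\,b\equiv\phi(x)\,Z_jb\pmod{\mathcal N}$$

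for every polynomial $\phi$. By induction on the degree, each polynomial mapping is congruent to a constant one. Thus $\mathcal N$ has codimension at most $p$. Since $\lambda_xe=1$, the kernel of $\phi\mapsto\phi e+\mathcal N$ is exactly $\mathcal I$.

(ii) The affine functions in $\mathcal I$ form a space of dimension at least $n+1-p$, and they vanish at $\bar x$. Let $\Gamma$ be their common zero set. Then $\dim\Gamma\le p-1$, and the sum of the squares of a basis of this space is comparable to $\operatorname{dist}(\cdot,\Gamma)^2$.

(iii) Take any finite collection of distinct points $x^i$ with the stated property. Then $\varphi(x^i)=0$, so $\mathcal I$ lies in the maximal ideal $\mathfrak m_i$ of $x^i$. By (i), there is a least $k_i\ge1$ with

$$\mathcal I+\mathfrak m_i^{k_i}=\mathcal I+\mathfrak m_i^{k_i+1}.\tag{4.1}$$

The ideal $\mathcal I+\mathfrak m_i^{k_i}$ has codimension at least $k_i$, and these ideals are pairwise comaximal. The Chinese remainder theorem gives $\sum k_i\le\operatorname{codim}\mathcal I\le p$. This also proves finiteness.

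By (4.1), every monomial of degree $k_i$ in $x-x^i$ differs from an element of $\mathcal I$ by $O(\|x-x^i\|^{k_i+1})$. Squaring and summing, we find that for $x\in M$ near $x^i$,

$$\|x-x^i\|^{2k_i}\le C\varphi(x)+C\|x-x^i\|^{2k_i+2}.$$

The last term can be absorbed on the left. Finally, $\varphi(x)\le\xi(f(x)-f(x^i))$ by monotonicity of $\xi$. □

We now turn to the converse of Theorem 4.1. The exceptional set of perturbations below does not depend on the point $\bar x$.

**Theorem 4.4.** *Let $D$ and $M$ be definable, and let $f(x)=\Phi(x,G(x))$, where*

*(a) $G:X\to\mathbb R^N$ is of class $C^{n+3p+1}$;*

*(b) $\Phi:M\times\mathbb R^N\to Y$ is definable and, on each bounded set, Lipschitz in its second variable uniformly in the first.*

*Then, for almost every $A\in L(X,Y)$, the following statements are equivalent at every $\bar x\in M$:*

*(i) $\bar x$ is a weak local minimum of $f_A$ on $M$;*

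*(ii) $f_A$ has a local matrix support at $\bar x$;*

*(iii) $f_A$ has a matrix support at $\bar x$ in each of its critical directions.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 4.1. We prove that (i) implies (ii).

*Step 1: the exceptional set.* Let $\mathcal P$ be the space of polynomial mappings $X\to\mathbb R^N$ of degree at most $2p$. Let $P_u\in\mathcal P$ be the Taylor polynomial of $G$ at $u$. For $x,u$ in a bounded set,

$$\|G(x)-P_u(x)\|\le C\|x-u\|^{2p+1}.\tag{4.2}$$

For an integer $i\ge1$, let $\Sigma_i$ be the set of all $(A,u,y,P)\in L(X,Y)\times X\times Y\times\mathcal P$ such that

$$\xi\big(\Phi(x,P(x))+Ax-y\big)\ge-i\|x-u\|^{2p+1}\quad\text{whenever }x\in M,\ \|x-u\|<1/i .\tag{4.3}$$

This set is definable, so it is a finite union of $C^{n+p+1}$ submanifolds. The mapping

$$\Theta(A,u,y):=(A,u,y,P_u)$$

is of class $C^{n+p+1}$. Apply Lemma 2.5, with $w=(u,y)$ and $b=n+p$, to each of these countably many submanifolds. Fix $A$ outside the union of the resulting null sets.

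*Step 2: an approximate dual support.* Let $\bar x$ satisfy (i). By (4.2) and (b), we have $\Theta(A,\bar x,f_A(\bar x))\in\Sigma_i$ for some $i$. Lemma 2.5 provides affine mappings

$$u(E)=\bar x+H_1E,\qquad y(E)=f_A(\bar x)+H_2E$$

with the following property. For each small $E$ there is $(A',u',y',P')\in\Sigma_i$ at distance $O(\|E\|^2)$ from $(A+E,u(E),y(E),P_{u(E)})$.

Let $x\in M$ and $\|x-\bar x\|<1/(2i)$. For small $E$, uniformly in $x$, we have

$$\|x-u'\|\le\|x-\bar x\|+C\|E\|<1/i,$$

and, by (4.2),

$$\|G(x)-P'(x)\|\le C\big(\|x-\bar x\|^{2p+1}+\|E\|^2\big).$$

Write (4.3) for $(A',u',y',P')$, and use (b) and the Lipschitz property of $\xi$. This gives

$$\xi\big(f_A(x)+Ex-y(E)\big)\ge-C_1\|x-\bar x\|^{2p+1}-C_1\|E\|^2 ,$$

with $C_1$ independent of $x$ and $E$. Define $Z[E]:=H_2E-E\bar x$. The last inequality is then (3.4) for the mapping $x\mapsto f_A(x)+C_1\|x-\bar x\|^{2p+1}e$.

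*Step 3: removal of the error.* By Proposition 3.6, there is $c>0$ such that each of these points $x$ admits $\lambda\in\Lambda$ with

$$\lambda\big(f_A(x)-f_A(\bar x)\big)\ge cF_Z(x,\lambda)-C_1\|x-\bar x\|^{2p+1}.$$

The index of $Z$ is at most $p$. By Lemma 3.3, the right side is at least $\frac c2F_Z(x,\lambda)$ for $x$ near $\bar x$. Hence $(Z,c/2)$ is a local matrix support. □

**Remark 4.5.** Theorem 4.4 covers all definable objectives, including discontinuous ones, and all objectives of class $C^{n+3p+1}$. It also covers objectives whose components are finite maxima or minima of functions of this class. For $p=1$ its conclusion is generic quadratic growth, as in [7].

The same supports characterize global minima, without any convexity.

**Theorem 4.6.** *Let $D$, $M$ and $f$ be definable, with $M$ and $f(M)$ bounded. For every $A$ outside a definable null subset of $L(X,Y)$, there is $c>0$ with the following property. A point $\bar x\in M$ is a global weak minimum of $f_A$ if and only if $f_A$ has a global matrix support $(Z,c)$ at $\bar x$ with $\|Z\|\le1/c$.*

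*Proof.* Sufficiency is immediate from (3.2).

Call a global weak minimum of $f_A$ *$\eta$-supported* if it has a global matrix support $(Z,\eta)$ with $\|Z\|\le1/\eta$. This property persists when $\eta$ decreases. Let $\mathcal B$ be the set of all $A$ such that, for each $\eta\in(0,1)$, some global weak minimum of $f_A$ is not $\eta$-supported. The set $\mathcal B$ is definable, so it suffices to show that it has empty interior.

Suppose that $\mathcal B$ contains a ball $O$. For $(A,\eta)\in O\times(0,1)$, choose definably a global weak minimum $x(A,\eta)$ of $f_A$ that is not $\eta$-supported. The mapping $y(A,\eta):=f_A(x(A,\eta))$ is bounded and definable. By Lemma 2.6, there are $A_0$, $\rho$ and $\eta'$ such that $y$ is $C^2$, with bounded first and second derivatives in $A$, for $\|A-A_0\|<2\rho$ and $0<\eta<\eta'$.

For $\eta<\eta'$, put $\bar x:=x(A_0,\eta)$ and $z(E):=y(A_0+E,\eta)-E\bar x$. Then $z(0)=f_{A_0}(\bar x)$. For $x\in M$ and $\|E\|\le\rho$,

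$$f_{A_0}(x)+E(x-\bar x)-z(E)=f_{A_0+E}(x)-y(A_0+E,\eta)\notin-\operatorname{int}D .$$

Thus (3.4) holds for $f_{A_0}$ on $M$ with $Z=\nabla z(0)$. Since $M$ is bounded, $\|Z\|$ and the constants $C,R$ of Proposition 3.6 are bounded independently of $\eta$.

It follows that $x(A_0,\eta)$ is $\eta_1$-supported for some $\eta_1>0$ independent of $\eta$. This is a contradiction when $\eta<\min\{\eta_1,\eta'\}$. □

The uniformity of $c$ gives an estimate that is valid along the whole weakly efficient set.

**Corollary 4.7.** *For the data and the perturbations $A$ of Theorem 4.6, there is $C>0$ such that, for every global weak minimum $\bar x$ of $f_A$ and every $\varepsilon\ge0$, the set*

$$\{x\in M:\ f_A(x)\le_Df_A(\bar x)+\varepsilon e\}$$

*is covered by $p$ closed balls of radius $C\varepsilon^{1/(2p)}$.*

*Proof.* Let $(Z,c)$ be the support at $\bar x$ given by Theorem 4.6. Each $x$ in the set admits $\lambda\in\Lambda$ with $F_Z(x,\lambda)\le\varepsilon/c$. For a unit vector $\ell\in\mathbb R^n$, put $Z_\ell:=\sum_j\ell_jZ_j$ and $t:=\langle\ell,x-\bar x\rangle$. The Cauchy–Schwarz inequality gives $\|\lambda(tI-Z_\ell)\|\le(\varepsilon/c)^{1/2}$.

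Multiply by the uniformly bounded vector $\operatorname{adj}(tI-Z_\ell)e$ to obtain $|\det(tI-Z_\ell)|\le C_0\varepsilon^{1/2}$. Hence $t$ lies within $C_1\varepsilon^{1/(2p)}$ of one of the $p$ eigenvalues of $Z_\ell$.

Given $p+1$ points $x^i$ of the set, choose $\ell$ with $|\langle\ell,x^i-x^j\rangle|\ge\theta\|x^i-x^j\|$ for all $i,j$. This is possible with $\theta=\theta(n,p)>0$, because the excluded bands of the unit sphere have small total measure when $\theta$ is small. Two of the points correspond to the same eigenvalue, so their distance is at most $r:=2C_1\theta^{-1}\varepsilon^{1/(2p)}$.

A maximal family of points with mutual distances greater than $r$ therefore has at most $p$ members. The balls of radius $r$ about them cover the set. □

We do not claim that the exponent in Corollary 4.7 is optimal. The bounds in Theorems 4.1 and 4.3 are optimal for every cone $D$, as the first example shows.

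In the next two examples, fix $\lambda_*\in\Lambda\cap\operatorname{int}D^+$. Let $e_0:=e$, and let $e_1,\dots,e_{p-1}$ be a basis of $\ker\lambda_*$. Since this kernel meets $-D$ only at $0$, there is $\kappa_0>0$ such that $\xi(\sum_{i\ge1}y_ie_i)\ge\kappa_0\|y\|$ for all $y\in\mathbb R^{p-1}$.

**Example 4.8.** Let $\phi_1,\dots,\phi_m$ be polynomials on $\mathbb R^d$ that vanish at $0$ and generate an ideal $\mathcal J$ of codimension at most $p$. Choose polynomials $\mu_0=1,\mu_1,\dots,\mu_{p-1}$ that span the quotient; some may be zero.

Let $M=X=\mathbb R^d\times\mathbb R^{p-1}$, let $\bar x=0$, and let $U$ be any ball about $0$. Define $\lambda_u$ by $\lambda_ue_i=\mu_i(u)$. After multiplying $\mu_1,\dots,\mu_{p-1}$ by a small constant, we have $\lambda_u\in\Lambda$ for $(u,y)\in U$. Put

$$f(u,y):=\Big(\sum_l\phi_l(u)^2+\|y\|^2-\sum_{i\ge1}y_i\mu_i(u)\Big)e+\sum_{i\ge1}y_ie_i .$$

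Then $\lambda_uf(u,y)=\sum_l\phi_l(u)^2+\|y\|^2$.

Modulo $\mathcal J$, each product $u_j\mu_i$ is a linear combination of $\mu_0,\dots,\mu_{p-1}$. Let $Z_je_i$ be the same combination of $e_0,\dots,e_{p-1}$, and assign zero matrices to the coordinates $y_i$. Then $\lambda_u(u_jI-Z_j)e_i\in\mathcal J$, so (3.2) holds on $U$ for small $c$. On the other hand, $\xi(f(u,0))=\sum_l\phi_l(u)^2$.

1. Take $d=1$ and $\mathcal J=(u^k)$ with $k\le p$. Let $\mu_i$ be a nonzero multiple of $u^i$ for $i<k$, and zero otherwise. We may take $Z_1$ nilpotent of index $k$. The origin is strict of order $2k$ and of no smaller order, so Theorem 4.1 is sharp.
2. Take $d=p-1$, and let $\mathcal J$ be generated by the quadratic monomials. The subspace $\Gamma$ in Theorem 4.3(ii) must then have dimension $p-1$.
3. Take $d=1$ and $\phi_1=\prod_i(u-a_i)^{k_i}$, with distinct $a_i$ and $a_1=0$. Every list of orders allowed by Theorem 4.3(iii) occurs in this way.

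**Example 4.9.** For $p\ge3$, no condition that implies order two can replace (ii) or (iii) in Theorem 4.4. To see this, we use the classical unfolding of $t^4$. Let $M=X=\mathbb R\times\mathbb R^{p-1}$ and

$$f(t,y):=(t^4-y_1t-y_2t^2)e+\sum_{i\ge1}y_ie_i .$$

For small $A$, take as new linear coordinates $t$ and the coefficients $y'_i$ of $e_1,\dots,e_{p-1}$ in $f_A$. Then $f_A=\psi_A(t,y')e+\sum y_i'e_i$, where $\psi_A$ is a monic quartic in $t$ and depends smoothly on $A$.

At $A=0$, the system $\partial_t\psi_A=\partial_t^2\psi_A=\partial_t^3\psi_A=0$ has a nonsingular Jacobian in $(t,y_1',y_2')$ at the origin. For small $A$ it therefore has a solution $\bar x_A=(t_A,y_A)$ near $0$, and

$$\psi_A(t,y_A)-\psi_A(t_A,y_A)=(t-t_A)^4 .$$

Since $\|\nabla_{y'}\psi_A\|\le\kappa_0/2$ near $\bar x_A$, we have there

$$\xi\big(f_A(t,y')-f_A(\bar x_A)\big)\ge(t-t_A)^4+\tfrac{\kappa_0}2\|y'-y_A\|,$$

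with equality when $y'=y_A$.

Thus, for every small $A$, the point $\bar x_A$ is strict of order four and of no smaller order. Theorem 4.3 of [4] applies to none of these points. By Theorem 4.4, our condition holds at $\bar x_A$ for almost every small $A$.

**Example 4.10.** In Theorem 4.4, the smoothness of $G$ cannot be lowered to $C^2$, even for convex problems.

Let $\mathcal C$ be the middle-thirds Cantor set. The function $\operatorname{dist}(\cdot,\mathcal C)^{-1/3}$ is locally integrable, because $3^{2/3}>2$. Choose a function $a$ such that $a'$ is the inverse of $s\mapsto\int_0^s\operatorname{dist}(\sigma,\mathcal C)^{-1/3}d\sigma$. Then $a$ is convex and $C^2$ on $\mathbb R$, with $a''=\operatorname{dist}(a',\mathcal C)^{1/3}$. Take

$$M=X=Y=\mathbb R^2,\quad D=\mathbb R^2_+,\quad e=(1,1),\quad f(x)=(a(x_1)+a(x_2))e .$$

Let the rows $A^1,A^2$ of $A$ be close to $(1,-2)$ and $(-2,1)$. We use the classical identity $\mathcal C+\tau\mathcal C=[0,1+\tau]$ for $1/3\le\tau\le3$. It holds because the four similarities generating the left side map this interval onto subintervals that cover it. The identity shows that the open segment from $-A^1$ to $-A^2$ meets $\mathcal C\times\mathcal C$.

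Choose $\bar x$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$ and

$$(a'(\bar x_1),a'(\bar x_2))=-\lambda_1A^1-\lambda_2A^2\in\mathcal C\times\mathcal C .$$

Then $\bar x$ minimizes the convex function $\lambda f_A$, so it is a weak minimum. Moreover,

$$f_A(\bar x+u)-f_A(\bar x)=(\ell u)w+o(\|u\|^2),\qquad \ell:=A^1-A^2,\quad w:=(\lambda_2,-\lambda_1).$$

Suppose that a local matrix support $(Z,c)$ exists, so that (3.4) holds. Take a functional $\ell'$ independent of $\ell$, put $E_0u:=(\ell'u)e$, and write $Z[E_0]=z_0e+z_1w$. Given $N>0$, choose $u$ with $\ell u=z_1$ and $\ell'u=-N$. For $E=\varepsilon E_0$ and $x=\bar x+\varepsilon u$, inequality (3.4) becomes

$$-\varepsilon z_0-N\varepsilon^2+o(\varepsilon^2)\ge-C\|E_0\|^2\varepsilon^2 .$$

This fails for large $N$ and small $\varepsilon\neq0$ with $\varepsilon z_0\ge0$. Hence (i) does not imply (ii) for an open set of perturbations.

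## 5. Problem with equality-inequality constraints

Let $V$ and $W$ be Banach spaces, and let $K\subset V$ and $S\subset X$. Given $f:X\to Y$, $g:X\to V$ and $h:X\to W$, put

$$M:=\{x\in X:\ g(x)\in-K,\ h(x)=0\}.$$

We minimize $f$ on $M\cap S$. The Lagrangian is

$$L(x,\lambda,\beta,\gamma):=\lambda f(x)+\beta g(x)+\gamma h(x),$$

and $L_A$ denotes the same function with $f_A$ in place of $f$.

**Theorem 5.1.** *Let $\bar x\in M\cap S$ and $1\le k\le p$. Suppose that, for every critical direction $v$ of $f$ on $M\cap S$, there are a matrix multiplier $Z$ of index at most $k$ and numbers $c,\delta>0$ with the following property. Each $x\in S\cap U_\delta(v)$ admits $\theta\in[0,1]$ and $(\lambda,\beta,\gamma)\in\Lambda\times K^+\times W^*$ such that*

$$L(x,\theta\lambda,\beta,\gamma)-\theta\lambda f(\bar x)\ge cF_Z(x,\lambda).\tag{5.1}$$

*Then $\bar x\in\operatorname{strl}(2k,f,M\cap S)$.*

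*Proof.* Let $x\in U_\delta(v)$ be feasible and close to $\bar x$. Then $\beta g(x)\le0$ and $h(x)=0$. By (5.1) and Lemma 3.3,

$$\theta\lambda(f(x)-f(\bar x))\ge cF_Z(x,\lambda)>0 .$$

Since $0\le\theta\le1$, inequality (3.2) follows, and Theorem 4.1 applies. □

**Remark 5.2.** Theorem 5.1 of [4] is a special case. Its hypotheses give, for each critical direction, constant multipliers for which $F=L(\cdot,\lambda,\beta,\gamma)$ satisfies $F(\bar x)=\lambda f(\bar x)$, $\nabla F(\bar x)=0$ and (3.1). After scaling the multipliers, (3.3) yields (5.1) with $Z=0$. The factor $\theta$ allows the multiplier of the objective to vanish.

For the converse, let $V$ and $W$ be Euclidean spaces, and let $K$ be a closed convex cone. Put $r(x):=\operatorname{dist}(g(x),-K)+\|h(x)\|$.

**Theorem 5.3.** *Let $D$, $K$ and $S$ be definable. Let $(f,g,h)=\Psi\circ G$, where $G:X\to\mathbb R^N$ is of class $C^{n+3p+1}$ and $\Psi$ is definable and locally Lipschitz on $\mathbb R^N$. For almost every $A\in L(X,Y)$, the following holds at every $\bar x\in M\cap S$ for which there is $\kappa>0$ with*

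$$\operatorname{dist}(x,M\cap S)\le\kappa\,r(x)\quad\text{for all }x\in S\text{ near }\bar x.\tag{5.2}$$

*The point $\bar x$ is a weak local minimum of $f_A$ on $M\cap S$ if and only if there are $Z$ and $c,\rho>0$ such that each $x\in S$ near $\bar x$ admits $(\lambda,\beta,\gamma)\in\Lambda\times K^+\times W^*$ with*

$$\|\beta\|\le\rho,\qquad\|\gamma\|\le\rho,\qquad L_A(x,\lambda,\beta,\gamma)-\lambda f_A(\bar x)\ge cF_Z(x,\lambda).$$

*Proof.* Sufficiency follows from Theorem 5.1. For necessity we use exact penalization in the manner of [5]. For each positive integer $\rho$, the mapping $f+\rho re$ satisfies the hypotheses of Theorem 4.4 on $S$. Fix $A$ outside the union of the corresponding null sets.

Let $\bar x$ be a weak local minimum satisfying (5.2). For $x\in S$ near $\bar x$, choose a feasible $x'$ with $\|x-x'\|\le2\kappa r(x)$. Then $x'$ is also near $\bar x$. Since $f_A$ is locally Lipschitz,

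$$\xi(f_A(x)-f_A(\bar x))\ge\xi(f_A(x')-f_A(\bar x))-\rho r(x)\ge-\rho r(x)$$

for a large integer $\rho$ independent of $x$. Thus $\bar x$ is a weak local minimum of $f_A+\rho re$ on $S$.

By Theorem 4.4, there are $Z$ and $c$ such that each $x\in S$ near $\bar x$ admits $\lambda\in\Lambda$ with

$$\lambda(f_A(x)-f_A(\bar x))+\rho r(x)\ge cF_Z(x,\lambda).$$

Finally, $\rho r(x)$ is the maximum of $\beta g(x)+\gamma h(x)$ over all $\beta\in K^+$ and $\gamma\in W^*$ of norm at most $\rho$. □

If inequality constraints are perturbed as well, no constraint qualification is needed, and all right-hand sides can be treated at once. This applies in particular to scalar programs.

**Corollary 5.4.** *Let $D$ and $S$ be definable, and let $g:X\to\mathbb R^q$. Let $(f,g)=\Psi\circ G$, where $\Psi$ is definable and locally Lipschitz and $G$ is of class $C^{n+3(p+q)+1}$. For almost every $(A,A')\in L(X,Y)\times L(X,\mathbb R^q)$, the following holds for every $b\in\mathbb R^q$ and every point $\bar x$ of*

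$$M_b:=\{x\in S:\ g_{A'}(x)\le b\}.$$

*Let $J$ be the set of constraints active at $\bar x$. Then $\bar x$ is a weak local minimum of $f_A$ on $M_b$ if and only if $(f_A,(g_{A'})_J)$ has a local matrix support at $\bar x$ on $S$, for the ordering cone $D\times\mathbb R^J_+$.*

*Proof.* Apply Theorem 4.4 to the finitely many mappings $(f,g_J)$, with the interior vector $(e,1,\dots,1)$. The scalarizing function is then the maximum of $\xi(y)$ and the coordinates $w_j$, $j\in J$.

The inactive constraints hold near $\bar x$. Hence a weak local minimum of $f_A$ on $M_b$ is a weak local minimum of $(f_A,(g_{A'})_J)$ on $S$. This proves necessity.

Conversely, Theorem 4.1 shows that the maximum of $\xi(f_A(x)-f_A(\bar x))$ and the numbers $(g_{A'})_j(x)-b_j$, $j\in J$, is positive for $x\in S\setminus\{\bar x\}$ near $\bar x$. On $M_b$ the latter numbers are nonpositive, so $\xi(f_A(x)-f_A(\bar x))>0$. □
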